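\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\iu{\mathrm{i}}
\newcommand\eps{\varepsilon}
\newcommand\HS{\mathrm{HS}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}

\title[Convex discrepancy of Gaussian random matrices]{The convex discrepancy of the bulk eigenvalues of Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a convex body in the spectral bulk of an $N\times N$ real or complex Ginibre matrix, away from the real axis in the real case. We prove that the largest error made by the circular law in counting the eigenvalues in a convex subset is asymptotic to a constant times $N^{3/8}$. The worst subsets converge to a deterministic shape, which maximizes the boundary integral of the fourth root of the curvature. A weighted form of the asymptotic holds in the bulk of random normal matrix models with real-analytic potentials. We also show that the exponent $3/8$ is forced for every point configuration whose counts in triangles satisfy square-root area and perimeter bounds up to a factor $N^{o(1)}$.
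\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Results}
This paper determines how far the eigenvalue counting function of a Gaussian random matrix can deviate from the circular law when the test set ranges over all convex subsets of a region in the bulk. For a single set, the deviation is Gaussian and of order $N^{1/4}$. We show that for the worst set it is of order $N^{3/8}$, and that to leading order it is not random.

\begin{definition}
The \emph{real} (respectively \emph{complex}) \emph{Ginibre matrix} $W_N$ is the $N\times N$ matrix whose entries are independent standard real (respectively complex) Gaussians divided by $\sqrt N$. Its \emph{bulk} is the set $U=\{|z|<1,\ \Im z>0\}$ in the real case, and $U=\{|z|<1\}$ in the complex case.
\end{definition}

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $W_N$. For $A\subset U$, the error in the circular law is
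\begin{equation}\label{XA}
X_A=\#\{i:\lambda_i\in A\}-\frac N\pi\area(A).
\end{equation}

\begin{definition}
A compact convex set $K$ with non-empty interior is \emph{admissible} if $K\subset U$. We write $\mathcal C(K)$ for the space of non-empty compact convex subsets of $K$, with the Hausdorff metric $d_H$. For $A\in\mathcal C(K)$, set
\[
\Lambda(A)=\int_{\partial A}\kappa^{1/4}\,d\ell,
\]
where $\ell$ is arc length and $\kappa$ is the curvature, which exists almost everywhere. If $A$ has empty interior, we set $\Lambda(A)=0$.
\end{definition}

\begin{theorem}\label{t:main}
There is a constant $c_*\in(0,\infty)$, defined in \eqref{cstar}, with the following property. Let $W_N$ be the real or complex Ginibre matrix and let $K$ be admissible. Then $\Lambda$ has a unique maximizer $K_*$ in $\mathcal C(K)$, and
\begin{equation}\label{mainlimit}
\lim_{N\to\infty}\frac1{N^{3/8}}\sup_{A\in\mathcal C(K)}|X_A|=c_*\Lambda(K_*)
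\end{equation}
in $L^p$ for every $p<\infty$. The same limit holds with $X_A$ or $-X_A$ in place of $|X_A|$. Further, if $A_N\in\mathcal C(K)$ are random sets such that $N^{-3/8}|X_{A_N}|\to c_*\Lambda(K_*)$ in probability, then $d_H(A_N,K_*)\to0$ in probability.
\end{theorem}

After dividing by $N$, we find that the exact rate of convergence in the circular law over convex subsets of $K$ is $N^{-5/8}$. If $K$ is a disk of radius $r$, H\"older's inequality gives $K_*=K$, and the limit is $2\pi c_*r^{3/4}$. If $K$ is a polygon, then $\Lambda(K)=0$, so $K_*\neq K$. Some restriction on $K$ is necessary: order $\sqrt N$ eigenvalues lie outside the unit disk \cite{GJ}, and in the real case order $\sqrt N$ are real \cite{EKS}.

The constant $c_*$ is not special to Gaussian matrices. Let $Q\colon\C\to\R$ be real-analytic, with $\liminf_{z\to\infty}Q(z)/\log|z|^2>1$. The \emph{random normal matrix model} with potential $Q$ has eigenvalue density proportional to
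\[
\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_ie^{-NQ(\lambda_i)}.
\]
Its empirical measure converges to a measure with density $b/\pi$ on a compact set, called the droplet, where $b=\partial\bar\partial Q$. For this model, we let $U$ be the set of interior points of the droplet at which $b>0$, and we put
\begin{equation}\label{weighted}
X_A=\#\{i:\lambda_i\in A\}-\frac N\pi\int_Ab\,dz,\qquad \Lambda_b(A)=\int_{\partial A}b^{3/8}\kappa^{1/4}\,d\ell,
\end{equation}
where $dz$ denotes Lebesgue measure on $\C$.

\begin{theorem}\label{t:normal}
For the random normal matrix model with $Q$ as above and every admissible $K$, the limit \eqref{mainlimit} holds with right-hand side $c_*\max_{\mathcal C(K)}\Lambda_b$. For random sets that attain this limit in probability, the distance to the set of maximizers of $\Lambda_b$ tends to zero in probability.
\end{theorem}

Our last result is deterministic. It shows that the exponent $3/8$ does not depend on any integrable structure.

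\begin{theorem}\label{t:exponent}
Let $K$ be a compact convex set with non-empty interior, and let $U$ be any open set containing it. There is a constant $C$ such that the following holds for $N\ge C$ and $1\le\Gamma\le N^{1/20}$. Take any finite configuration of points, define $X_A$ by \eqref{XA}, and suppose that every closed triangle $T\subset U$ satisfies
\begin{equation}\label{triangle}
|X_T|\le\Gamma\Big(1+\min\big(N\area(T),\sqrt N\,\ell(\partial T)\big)\Big)^{1/2}.
\end{equation}
Then
\[
C^{-1}\Gamma^{-1}N^{3/8}\le\sup_{A\in\mathcal C(K)}|X_A|\le C\,\Gamma N^{3/8}.
\]
\end{theorem}

We do not verify \eqref{triangle} for matrices with general i.i.d.\ entries, and we make no unconditional claim about them.

\subsection{Background}
Our starting point is the theorem of Goel, Lopatto, and Xie \cite{GLX}. They proved that for the real Ginibre matrix and a fixed Lipschitz domain $A$ with closure in $U$, the variable $N^{-1/4}X_A$ is asymptotically Gaussian with variance $\ell(\partial A)/(2\pi^{3/2})$. The complex case follows from \cite{CL,Sos,Lin}. Perimeter laws for the variance have since been obtained for random normal matrices \cite{ADM,MMO} and for complex i.i.d.\ matrices \cite{CEK}, and disks meeting the real axis were studied in \cite{BL}. In these works, the set is chosen before the eigenvalues are seen.

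Uniform estimates are known for other test classes. G\"otze and Jalowy \cite{GJ} studied the rate in the circular law over disks, and Meckes and Meckes \cite{MM} studied it in Wasserstein distance. Alishahi and Zamani \cite{AZ} bounded the discrepancy of the spherical ensemble over spherical caps by $O(N^{1/4}\sqrt{\log N})$. Disks and caps depend on finitely many parameters, so a union bound costs only a logarithm. We are not aware of an earlier determination of the order of the convex discrepancy for any of these ensembles.

Convex discrepancy is a classical subject. Schmidt \cite{Sch} showed that it is at least of order $N^{1/3}$ for any $N$ points in a square, and Beck \cite{Beck} constructed configurations attaining this bound up to logarithms. For independent uniform points, it is of order $N^{1/2}$ and has a non-degenerate limit law, because the central limit theorem holds uniformly over planar convex sets \cite{Dud}. Theorem~\ref{t:main} shows that the central limit theorem of \cite{GLX} has no such uniform version.

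The functional $\Lambda$ resembles the affine perimeter $\int\kappa^{1/3}\,d\ell$, which governs the limit shape of independent points in convex position \cite{Bar,AB}. Our superadditivity argument is modeled on the one for convex chains in \cite{AB}, and coarse-graining by skeletons is a standard device in last passage percolation. Lemma~\ref{l:laplace} is a variant of an estimate of Breuer and Duits \cite{BD}. For real matrices, we build on the observation in \cite{GLX} that the Pfaffian kernel is exponentially close to a determinantal one. The lower bound in Theorem~\ref{t:exponent} combines Schmidt's idea of attaching caps independently with the Fourier method of Beck and Montgomery \cite{BC,Mon}.

\subsection{Outline}
The exponent can be predicted as follows. A boundary arc of length $N^{-1/4}$ can be displaced by one eigenvalue spacing $N^{-1/2}$ without destroying convexity. By the perimeter law, this changes $X_A$ by a random amount of order $N^{1/8}$. There are $N^{1/4}$ such arcs, and each can be moved to its best position.

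In Section~\ref{s:prelim}, we isolate the properties of the ensembles that we need, and deduce a maximal inequality and a decoupling inequality. In Section~\ref{s:main}, we define $c_*$ through a Gaussian optimization problem, prove matching lower and upper bounds near an arbitrary convex set, and deduce Theorems~\ref{t:main} and~\ref{t:normal}. Section~\ref{s:exponent} proves Theorem~\ref{t:exponent}, and Section~\ref{s:technical} contains the kernel estimates.

\section{Preliminary Results}\label{s:prelim}

The letters $c,C$ denote positive constants, independent of $N$, that may change from line to line. All estimates are for sufficiently large $N$. We complete the probability space, so that suprema over convex sets are measurable.

\begin{definition}\label{d:regular}
Let $U\subset\C$ be open and let $b\colon U\to(0,\infty)$ be continuous. A sequence of point processes $\{\lambda_i\}_{i=1}^N$ is \emph{regular} on $U$ with density $b$ if there are orthogonal projections $\Pi=\Pi_N$ on $L^2(\C)$, given by reproducing kernels that are continuous on $U\times U$, such that the following hold for every compact $\Omega\subset U$.
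\begin{enumerate}
\item[(R1)] Uniformly over complex Borel functions $f$ supported in $\Omega$ with $\|f\|_\infty\le c$,
\[
\E\, e^{\sum_if(\lambda_i)}=\det\big(1+(e^f-1)\Pi\big)\big(1+O(e^{-c\sqrt N})\big).
\]
\item[(R2)] For $z\in\Omega$ and $0\le r\le\sqrt N$,
\[
\int_{|w-z|\ge r/\sqrt N}|\Pi(z,w)|^2\,dw\le CNe^{-cr}.
\]
\item[(R3)] Uniformly for $z\in\Omega$ and $\zeta$ in bounded sets,
\[
\Pi(z,z)=\frac{Nb(z)}\pi+O(1),\qquad \frac1N\Big|\Pi\Big(z,z+\frac\zeta{\sqrt N}\Big)\Big|\to\frac{b(z)}\pi e^{-b(z)|\zeta|^2/2}.
\]
\end{enumerate}
\end{definition}

Regularity is preserved by rotations of the plane. The next lemma is proved in Section~\ref{s:technical}.

\begin{lemma}\label{l:regular}
The real and complex Ginibre eigenvalues are regular on their bulks, with $b=1$. The random normal matrix model is regular on $U$, with $b=\partial\bar\partial Q$.
\end{lemma}

For the rest of this section and in Section~\ref{s:main}, we fix a regular sequence and use the notation \eqref{weighted}. All test functions are Borel and supported in a fixed compact set $\Omega\subset U$. We write
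\[
X(f)=\sum_if(\lambda_i)-\frac N\pi\int fb\,dz,
\]
and for real $f$ we define
\begin{equation}\label{V}
V(f)=\|(1-\Pi)f\Pi\|_{\HS}^2=\iint f(z)\big(f(z)-f(w)\big)|\Pi(z,w)|^2\,dw\,dz.
\end{equation}

\begin{lemma}\label{l:variance}
We have $V(f)\le CN\int f^2\,dz$. If $|f|\le1$ and $f$ is locally constant outside $m\ge1$ rectifiable curves of total length $l$, then $V(f)\le C(l\sqrt N+m)$.
\end{lemma}

\begin{proof}
The first bound follows from $V(f)\le\int f(z)^2\Pi(z,z)\,dz$. For the second, let $d(z)$ be the distance from $z$ to the curves. By \eqref{V} and (R2),
\[
V(f)\le CN\int_\Omega e^{-c\sqrt N\min(1,d(z))}\,dz.
\]
The set $\{d\le t\}$ has area at most $C(lt+mt^2)$, and the claim follows.
\end{proof}

\begin{lemma}\label{l:laplace}
For real $f$ with $\|f\|_\infty\le c$,
\[
\log\E\, e^{X(f)}=\tfrac12V(f)\big(1+O(\|f\|_\infty)\big)+O\big(\|f\|_\infty+e^{-c\sqrt N}\big).
\]
\end{lemma}

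\begin{proof}
Let $\psi(t)=\log\det(1+(e^{tf}-1)\Pi)$. This is the logarithm of the determinant of $B_t=\Pi e^{tf}\Pi$, acting on the range of $\Pi$. Set $D=e^{tf/2}$. Then $\Pi_t=D\Pi B_t^{-1}\Pi D$ is the orthogonal projection onto the range of $D\Pi$, and differentiation gives
\[
\psi'(t)=\tr(f\Pi_t),\qquad \psi''(t)=\tr(f^2\Pi_t)-\tr(f\Pi_tf\Pi_t)=\|(1-\Pi_t)f\Pi_t\|_{\HS}^2.
\]
Since $(1-\Pi_t)D\Pi=0$ and $\Pi_t=D\Pi D^{-1}\Pi_t$, we have
\[
(1-\Pi_t)f\Pi_t=(1-\Pi_t)D\,\big[(1-\Pi)f\Pi\big]\,D^{-1}\Pi_t.
\]
Hence $\psi''(t)\le e^{2\|f\|_\infty}V(f)$ for $t\in[0,1]$. Exchanging the roles of $\Pi$ and $\Pi_t$ gives $\psi''(t)\ge e^{-2\|f\|_\infty}V(f)$. By (R3), $\psi'(0)=\frac N\pi\int fb\,dz+O(\|f\|_\infty)$. Taylor's formula and (R1) complete the proof.
\end{proof}

Markov's inequality and a union bound now give the following. If $\mathcal F$ is a finite family of real functions with $|f|\le1$ and $V(f)\le v$, then
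\begin{equation}\label{finite}
\P\Big(\max_{f\in\mathcal F}|X(f)|>C(\sqrt{vx}+x)\Big)\le Ce^{-x}\qquad\text{for }x\ge\log(2|\mathcal F|).
\end{equation}

To pass to infinite families, we use Bronshtein's entropy bounds \cite{Bro}; see also \cite[Chapter 8]{Dud}. A \emph{bracket} of size $\delta$ is a family $\{A:A^-\subset A\subset A^+\}$, where $A^\pm$ are Borel sets with $\area(A^+\setminus A^-)\le\delta$.

\begin{lemma}\label{l:entropy}
Let $0<\delta\le1\le h$. The convex subsets of a fixed square are covered by at most $\exp(C\delta^{-1/2})$ brackets of size $\delta$. Any family of concave functions on $[0,1]$ with $|g|,|g'|\le h$ contains a $\delta$-net for the uniform norm with at most $\exp(C(h/\delta)^{1/2})$ elements.
\end{lemma}

\begin{lemma}\label{l:maximal}
Fix $\tau\in(0,1]$ and $C_0>0$. Let $\mathcal B$ be a family of Borel subsets of $\Omega$ with $\log|\mathcal B|\le C_0\tau^{-1/2}N^{1/4}$. Let $\mathcal A$ be a family of sets of the form $B\cap A'$ or $B\setminus A'$, with $B\in\mathcal B$ and $A'$ Borel and convex. Suppose that $V(\one_A)\le C_0\tau\sqrt N$ for all $A\in\mathcal A$. Then for $N\ge N_0(\tau)$ and all $t\ge1$,
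\[
\P\Big(\sup_{A\in\mathcal A}|X_A|>Ct\,\tau^{1/4}N^{3/8}\Big)\le Ce^{-tN^{1/4}},
\]
where $C$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Set $\delta_j=2^{-j}\tau N^{-1/2}$, and let $J$ be the first index with $\delta_J\le N^{-2/3}$. By Lemma~\ref{l:entropy} and the bound on $|\mathcal B|$, the family $\mathcal A$ is covered by $\exp(C\delta_j^{-1/2})$ brackets of size $\delta_j$ contained in $\Omega$. Choose a member of $\mathcal A$ in each bracket that meets $\mathcal A$. For $A\in\mathcal A$, let $A_j$ be the chosen member of a bracket at level $j$ containing $A$, and let $G=A^+\setminus A^-$ for the bracket at level $J$. Then
\[
|X_A|\le|X_{A_0}|+\sum_{j=1}^J|X_{A_j}-X_{A_{j-1}}|+|X_G|+CN\delta_J.
\]
At level $j$, at most $\exp(C\delta_j^{-1/2})$ test functions occur, and each has $V\le CN\delta_j$. Apply \eqref{finite} at this level with $x=Ct\delta_j^{-1/2}$. Outside an event of probability $Ce^{-tN^{1/4}}$, the right-hand side is at most
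\[
Ct\sum_{j=0}^J\big(N^{1/2}\delta_j^{1/4}+\delta_j^{-1/2}\big)+CN^{1/3}\le Ct\big(\tau^{1/4}N^{3/8}+N^{1/3}\big).\qedhere
\]
\end{proof}

The last lemma of this section says that maxima taken in separated regions have the exponential moments of independent variables, up to a bounded factor for each region. Its proof uses an elementary estimate, obtained by telescoping. If $B,B'$ are operators of norm at most $2$, and $\varphi$ is a function with $\|\varphi\|_\infty\le1/4$, then
\begin{equation}\label{traces}
\sum_{m\ge2}\frac1m\big|\tr(\varphi B)^m-\tr(\varphi B')^m\big|\le\|B-B'\|_{\HS}\big(\|B\|_{\HS}+\|B'\|_{\HS}\big).
\end{equation}

\begin{lemma}\label{l:decouple}
Fix $r\in\mathbb N$ and $v>0$. Let $n\le N^{1/8}$, and let $\Omega_1,\dots,\Omega_n\subset\Omega$ be at mutual distances at least $N^{-1/3}$. For $1\le i\le r$, let $f_{ji}$ be a real function supported in $\Omega_j$, with $\|f_{ji}\|_\infty\le N^{-1/8}$ and $V(f_{ji})\le v$. Set $M_j=\max_iX(f_{ji})$. Then for $N\ge N_0(r,v)$,
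\[
\E\, e^{M_1+\dots+M_n}\le2\prod_{j=1}^n\big(1+\E\, e^{M_j}\big).
\]
\end{lemma}

\begin{proof}
We first consider complex functions $f_j$ supported in $\Omega_j$, with $\|f_j\|_\infty\le c$. Let $B$ be the compression of $\Pi$ to $\bigcup_j\Omega_j$, and let $B'=\sum_j\one_{\Omega_j}\Pi\one_{\Omega_j}$. Both operators have norm at most $1$ and Hilbert--Schmidt norm $O(\sqrt N)$. Their kernels agree on the diagonal, and (R2) gives $\|B-B'\|_{\HS}^2\le CNe^{-cN^{1/6}}$. Expanding the logarithms of the determinants in (R1) in traces and using \eqref{traces}, we obtain
\begin{equation}\label{factor}
\E\, e^{X(f_1)+\dots+X(f_n)}=\big(1+O(e^{-cN^{1/6}})\big)\prod_j\E\, e^{X(f_j)}.
\end{equation}

Next, we bound $e^{\max_iy_i}$ on $\R^r$ by a finite sum of complex exponentials. Fix $\theta\in(0,1)$. By Fej\'er's theorem, there is a trigonometric polynomial $P$ with values in $[0,1]$ that is within $\theta$ of $e^{\max_iy_i}/\sum_ie^{y_i}$ on the cube $\|y\|_\infty\le\log(1/\theta)$. Put
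\[
T(y)=(P(y)+\theta)\sum_ie^{y_i}+2\theta\sum_i\cosh(2y_i).
\]
Outside the cube we have $e^{\|y\|_\infty}\le\theta e^{2\|y\|_\infty}$. Therefore, on all of $\R^r$,
\[
0\le T(y)-e^{\max_iy_i}\le Cr\theta\sum_i\cosh(2y_i).
\]
Let $Y_j=(X(f_{ji}))_{i\le r}$. By Lemma~\ref{l:laplace}, we can fix $\theta=\theta(r,v)$ so that $\E\, T(Y_j)\le1+\E\, e^{M_j}$.

Now expand $\prod_jT(Y_j)$ into exponentials. The sum of the absolute values of the coefficients is at most $C^n$, where $C=C(r,v)$. Each term has the form in \eqref{factor}, and $|\E\, e^{X(f_j)}|\le C$ by Lemma~\ref{l:laplace} applied to the real part of $f_j$. Consequently,
\[
\E\, e^{M_1+\dots+M_n}\le\E\prod_jT(Y_j)=\prod_j\E\, T(Y_j)+O\big(C^ne^{-cN^{1/6}}\big).
\]
The error tends to zero because $n\le N^{1/8}$.
\end{proof}

\section{Proof of Theorems~\ref{t:main} and~\ref{t:normal}}\label{s:main}

No argument in this section distinguishes $X$ from $-X$, so we write the proofs for $X$. For a compact convex set $A_0\subset U$ and small $\eta>0$, let
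\[
Z_N(A_0,\eta)=N^{-3/8}\sup\{X_A: A\text{ compact and convex},\ d_H(A,A_0)\le\eta\}.
\]
Lemmas~\ref{l:variance} and~\ref{l:maximal}, with $\tau=1$, show that these variables are bounded in $L^p$ for every $p<\infty$. The same is true of the normalized supremum in \eqref{mainlimit}.

\subsection{The Constant}
Consider Gaussian white noise on $[0,1]\times\R\times(0,\infty)$ with intensity $\pi^{-3/2}e^{-r^2}\,dt\,dv\,dr$. Given a continuous function $g$ on $[0,1]$ and an interval $J\subset[0,1]$, let $\xi_J(g)$ be the noise of the set
\[
\{(t,v,r):t\in J,\ v\le g(t)<v+r\}.
\]
We write $\xi=\xi_{[0,1]}$. The covariance of this field is
\begin{equation}\label{cov}
\E\,\xi_J(g_1)\xi_J(g_2)=\int_Jk\big(g_1(t)-g_2(t)\big)\,dt,\qquad k(x)=\frac1{\pi^{3/2}}\int_0^\infty(r-|x|)_+\,e^{-r^2}\,dr.
\end{equation}
The value $k(0)=1/(2\pi^{3/2})$ is the variance per unit length found in \cite{GLX}.

For $\alpha,\beta\ge0$, let $\mathcal G(\alpha,\beta)$ be the set of continuous concave functions on $[0,1]$ with $g(0)=g(1)=0$ and $-\beta\le g'\le\alpha$. Set
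\[
m(\alpha,\beta)=\E\sup_{g\in\mathcal G(\alpha,\beta)}\xi(g),\qquad m(h)=m(h/2,h/2),
\]
where the expected supremum is understood as the supremum of expected maxima over finite subsets. We define
\begin{equation}\label{cstar}
c_*=\sup_{h>0}h^{-1/4}m(h).
\end{equation}

\begin{lemma}\label{l:constant}
We have $0<c_*<\infty$ and $\lim_{h\to\infty}h^{-1/4}m(h)=c_*$. Further, $m(\alpha,\beta)\le c_*(\alpha+\beta)^{1/4}$ for all $\alpha,\beta\ge0$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $q$ equal intervals $J_1,\dots,J_q$. Let $g_0$ be continuous, vanish at $0$ and $1$, and have slope $\sigma_i$ on $J_i$. Given $g_i\in\mathcal G(\alpha_i,\beta_i)$, define
\[
g(t)=g_0(t)+g_i(qt-i+1),\qquad t\in J_i.
\]
On $J_i$, the slope of $g$ lies in $[\sigma_i-q\beta_i,\sigma_i+q\alpha_i]$. If these intervals do not overlap and decrease with $i$, then $g$ is concave. By \eqref{cov}, the process $g_i\mapsto\xi_{J_i}(g)$ has the law of $q^{-1/2}\xi(g_i)$. Since the $g_i$ can be chosen separately, the expected supremum of $\xi(g)$ is $q^{-1/2}\sum_im(\alpha_i,\beta_i)$.

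Taking $\alpha_i=\beta_i=h/2$ and $\sigma_i=qh(q+1-2i)/2$ gives
\begin{equation}\label{super}
m(q^2h)\ge q^{1/2}m(h).
\end{equation}
Since $m$ is nondecreasing, it follows that $h^{-1/4}m(h)$ converges to its supremum. Next, take $q=2$, the classes $\mathcal G(\alpha,\beta)$ and $\mathcal G(\beta,\alpha)$, and $\sigma_1=-\sigma_2=2\beta$. Reflection gives $m(\alpha,\beta)=m(\beta,\alpha)$, so
\[
\sqrt2\,m(\alpha,\beta)\le m\big(4(\alpha+\beta)\big)\le\sqrt2\,c_*(\alpha+\beta)^{1/4}.
\]

The maximum of two distinct, jointly Gaussian, centered variables has positive mean, so $c_*>0$. Finally, \eqref{cov} gives $\E(\xi(g_1)-\xi(g_2))^2\le C\min(1,\|g_1-g_2\|_\infty)$. For $h\ge1$, Dudley's entropy bound and Lemma~\ref{l:entropy} yield
\[
m(h)\le C\int_0^1(h/x^2)^{1/4}\,dx\le Ch^{1/4}.\qedhere
\]
\end{proof}

\subsection{The Local Limit}
Fix $L\ge2$, and introduce the vertical and horizontal scales
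\[
\eps=N^{-1/2},\qquad\Delta=LN^{-1/4}.
\]
Given a point $z\in U$, a slope $s\in\R$, an interval $J\subset[0,1]$, and a continuous function $g\ge0$ on $[0,1]$, we define a \emph{cap} and its normalized count by
\[
\mathsf C(g)=\{z+t\Delta(1+\iu s)-\iu\eps v:\ t\in J,\ 0<v\le g(t)\},\qquad Y(g)=(\Delta/\eps)^{-1/2}X_{\mathsf C(g)}.
\]
We also set
\[
a=\Big(\frac{b(z)}{1+s^2}\Big)^{1/2},\qquad\gamma=\big(b(z)(1+s^2)\big)^{1/4},\qquad\omega(z,s)=\gamma a^{1/4}=b(z)^{3/8}(1+s^2)^{1/8}.
\]
Along the graph of a convex function $u$, we have almost everywhere
\begin{equation}\label{density}
\omega\big(x+\iu u(x),u'(x)\big)\,u''(x)^{1/4}\,dx=b^{3/8}\kappa^{1/4}\,d\ell.
\end{equation}

\begin{lemma}\label{l:local}
Fix $J$ and a finite family of functions $g$. Suppose that the base point and slope depend on $N$ and converge to $z\in U$ and $s\in\R$. Then the vector $(Y(g))_g$ has bounded exponential moments of every fixed order, and it converges in distribution to $\big(\gamma(\xi_J(ag)-\xi_J(0))\big)_g$.
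\end{lemma}

\begin{proof}
The test functions defining $Y(g)$ tend to zero uniformly. By Lemma~\ref{l:laplace} and polarization, it suffices to compute the limit of $(\eps/\Delta)V(f)$ for $f=\one_{\mathsf C(g_1)}-\one_{\mathsf C(g_2)}$, where $g_2=0$ is allowed.

In the coordinates $(t,v)$, the function $f$ does not depend on $N$, has bounded support, and is continuous almost everywhere. If $s_N$ is the slope, translation by $\eps(\zeta_1+\iu\zeta_2)$ sends $(t,v)$ to $(t+\eps\zeta_1/\Delta,\ v+s_N\zeta_1-\zeta_2)$. We insert this into \eqref{V}, use (R3) for bounded $\zeta$, and use (R2) to discard large $\zeta$. Dominated convergence gives
\[
\frac\eps\Delta V(f)\to\iint f(t,v)\int_\C\big(f(t,v)-f(t,v+s\zeta_1-\zeta_2)\big)\frac{b(z)^2}{\pi^2}e^{-b(z)|\zeta|^2}\,d\zeta\,dv\,dt.
\]
Under the map $\zeta\mapsto r=s\zeta_1-\zeta_2$, the Gaussian measure here becomes $\pi^{-3/2}ab(z)e^{-a^2r^2}\,dr$. For $t\in J$, the function $f(t,\cdot)$ is, up to sign, the indicator of an interval of length $d(t)=|g_1(t)-g_2(t)|$. The limit therefore equals
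\[
\frac{ab(z)}{\pi^{3/2}}\int_J\int_\R\min\big(|r|,d(t)\big)e^{-a^2r^2}\,dr\,dt=2\gamma^2\int_J\big(k(0)-k(ad(t))\big)\,dt,
\]
where we used $b(z)/a=\gamma^2$. This is the variance of $\gamma(\xi_J(ag_1)-\xi_J(ag_2))$.
\end{proof}

\subsection{Lower Bound}
In the next two proofs, $I$ is a compact interval in the interior of the projection of $A_0$ onto the real axis, and $u_0$ is the convex function whose graph is the lower boundary of $A_0$. We let $x_0$ be the left endpoint of $I$, and set $x_j=x_0+j\Delta$ and $n=\lfloor|I|/\Delta\rfloor$. First derivatives of convex functions are right derivatives. The upper boundary is treated in the same way, after a rotation by $\pi$.

\begin{lemma}\label{l:lower}
For every compact convex $A_0\subset U$ and every small $\eta>0$,
\[
\liminf_{N\to\infty}\E\, Z_N(A_0,\eta)\ge c_*\Lambda_b(A_0).
\]
\end{lemma}

\begin{proof}
By \eqref{finite}, every deterministic convex set $A$ near $A_0$ satisfies $\E|X_A|=O(N^{1/4})$. We may therefore assume that $A_0$ has non-empty interior.

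Let $A'$ be obtained from $A_0$ by replacing its lower and upper boundaries over each $[x_j,x_{j+1}]$ by their chords. Let $s_j$ be the slope of the $j$-th lower chord, and set
\[
\alpha_j=\big(s_j-u_0'(x_j)\big)\Delta/\eps,\qquad\beta_j=\big(u_0'(x_{j+1})-s_j\big)\Delta/\eps.
\]
Attach to this chord a cap $\mathsf C(g_j)$, with $J=[0,1]$ and any $g_j\in\mathcal G(\alpha_j,\beta_j)$. The slope of the new boundary over $(x_j,x_{j+1})$ lies between $u_0'(x_j)$ and $u_0'(x_{j+1})$. After doing this on every lower and upper chord, we obtain a compact convex set within distance $O(\Delta)$ of $A_0$. It is the disjoint union of $A'$ and the caps, and the caps can be optimized separately.

For $x\in[x_j,x_{j+1})$, let $F_N(x)$ be the expected supremum of $Y(g)$ over $\mathcal G(\alpha_j,\beta_j)$ for the $j$-th lower chord. It is nonnegative, since $g=0$ is allowed. The lower caps contribute
\[
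N^{-3/8}(\Delta/\eps)^{1/2}\Delta^{-1}\int_{x_0}^{x_n}F_N\,dx=L^{-1/2}\int_{x_0}^{x_n}F_N\,dx
\]
to our lower bound for $\E\, Z_N(A_0,\eta)$, while $A'$ contributes $o(1)$.

The function $u_0'$ is differentiable almost everywhere. Fix such a point $x$ in the interior of $I$, with $u_0''(x)>0$. For the interval containing $x$, both $\alpha_j$ and $\beta_j$ tend to $L^2u_0''(x)/2$. Thus $\mathcal G(\alpha_j,\beta_j)$ eventually contains $\mathcal G(h/2,h/2)$, where $h=L(L-1)u_0''(x)$. Applying Lemma~\ref{l:local} to finite subsets of this class gives
\[
\liminf_{N\to\infty}F_N(x)\ge\gamma\, m\big(aL(L-1)u_0''(x)\big),
\]
with $a$ and $\gamma$ evaluated at $(x+\iu u_0(x),u_0'(x))$. By Lemma~\ref{l:constant}, the right-hand side multiplied by $L^{-1/2}$ tends to $c_*\omega\,u_0''(x)^{1/4}$ as $L\to\infty$. We apply Fatou's lemma first in $N$ and then in $L$, add the contribution of the upper caps, and let $I$ exhaust the projection of $A_0$. The claim follows from \eqref{density}.
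\end{proof}

\subsection{Upper Bound}
The construction above keeps the points of $\partial A_0$ over the grid fixed. We now show that a convex set gains nothing to leading order by moving them.

\begin{lemma}\label{l:upper}
For every compact convex $A_0\subset U$ and every $\theta>0$, there is an $\eta>0$ such that
\[
\lim_{N\to\infty}\P\big(Z_N(A_0,\eta)\le c_*\Lambda_b(A_0)+\theta\big)=1.
\]
\end{lemma}

\begin{proof}
We say that an event holds with high probability if its probability tends to one. Let $\Omega\subset U$ be a compact neighborhood of $A_0$.

\smallskip
\noindent\emph{Step 1: Reduction to a graph.}
By Lemmas~\ref{l:variance} and~\ref{l:maximal}, there is a $\tau_0>0$ such that, with high probability, all convex subsets of $\Omega$ of perimeter at most $\tau_0$ satisfy $|X_A|\le\theta N^{3/8}/5$. This settles the case where $A_0$ is a point.

Otherwise, rotate the plane so that $A_0$ has a unique leftmost point and a unique rightmost point. Let $\Sigma=\{x+\iu y:x_0\le x<x_n\}$. We fix $I$ so long that, for small $\eta$ and all $A$ with $d_H(A,A_0)\le\eta$, the two convex pieces of $A\setminus\Sigma$ have perimeter at most $\tau_0$.

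Near $I$, the lower boundary of such a set $A$ is the graph of a convex function $u$. These functions have uniformly bounded slopes, and they tend uniformly to $u_0$ as $\eta\to0$. Define
\[
f_u=\one_\Sigma\big(\one_{\{y\ge u(x)\}}-\one_{\{y\ge u_0(x)\}}\big).
\]
Then $\one_{A\cap\Sigma}-\one_{A_0\cap\Sigma}$ is the sum of $f_u$ and the analogous function for the upper boundary. Since $\E|X_{A_0\cap\Sigma}|=O(N^{1/4})$, it suffices by \eqref{density} to show that, for small $\eta$, with high probability
\begin{equation}\label{goal}
N^{-3/8}\sup_uX(f_u)\le c_*\int_I\omega\big(x+\iu u_0(x),u_0'(x)\big)u_0''(x)^{1/4}\,dx+\frac\theta5.
\end{equation}
We use a further parameter $\tau\in(0,1/4)$. The constants $C$ below may depend on $A_0$ and $I$, but not on $\tau$ or $L$.

\smallskip
\noindent\emph{Step 2: Skeletons.}
The \emph{skeleton} of $u$ is the sequence of integer pairs
\[
y_j=\lceil u(x_j)/\eps\rceil,\qquad d_j=\lfloor u'(x_j)\Delta/\eps\rfloor,\qquad0\le j\le n.
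\]
Convexity gives $d_j\le y_{j+1}-y_j\le d_{j+1}+1$. Hence the integers
\[
\alpha_j=y_{j+1}-y_j-d_j,\qquad\beta_j=d_{j+1}+1-(y_{j+1}-y_j)
\]
are nonnegative. Their sum $h_j=d_{j+1}-d_j+1$ is at least $1$, and telescoping gives
\begin{equation}\label{total}
\sum_{j<n}h_j\le C\Delta/\eps+n\le CL^2n.
\end{equation}

On $r$ consecutive grid intervals, a skeleton is determined by its first pair $(y_j,d_j)$, which has at most $N$ possible values, and by $r$ pairs $(\alpha_j,\beta_j)$. For $H\ge2$, the number of such pieces of skeletons with $\sum h_j\le rH$ is therefore at most
\begin{equation}\label{count}
N\binom{\lfloor rH\rfloor+2r}{2r}\le N(3H)^{2r}.
\end{equation}
In particular, there are at most $\exp(CN^{1/4}L^{-1}\log L)$ skeletons.

Let $P$ be the piecewise linear function with $P(x_j)=\eps y_j$. Then $P\ge u$, and
\[
f_u=f_P+\one_D,\qquad D=\{x+\iu y\in\Sigma:u(x)\le y<P(x)\}.
\]
Lemma~\ref{l:variance} gives $V(f_P)\le C\sqrt N$. By \eqref{finite}, with high probability,
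\begin{equation}\label{polygon}
\max_P|X(f_P)|\le C(L^{-1}\log L)^{1/2}N^{3/8}.
\end{equation}

\smallskip
\noindent\emph{Step 3: Discretization of the caps.}
Let $z_j=x_j+\iu\eps y_j$, and let $s_j$ be the slope of $P$ on $[x_j,x_{j+1}]$. Over this interval, $D$ is the cap with base point $z_j$, slope $s_j$, and profile
\[
g_j(t)=\eps^{-1}(P-u)(x_j+t\Delta).
\]
The profile belongs to the class $\mathcal H(\alpha_j,\beta_j)$, where $\mathcal H(\alpha,\beta)$ consists of the continuous concave functions $g\ge0$ with $g(0),g(1)\le1$ and $-\beta\le g'\le\alpha$. Using Lemma~\ref{l:entropy}, fix a $\tau$-net $\mathcal N(\alpha,\beta)$ in each such class, with
\begin{equation}\label{net}
\log|\mathcal N(\alpha,\beta)|\le C\big((\alpha+\beta)/\tau\big)^{1/2}.
\end{equation}

Group the indices $j<n$ into consecutive blocks of length $n_0=\lfloor N^{1/8}\rfloor$. Call a complete block \emph{good} if its values of $h_j$ sum to at most $n_0L^2/\tau$. Call an index \emph{good} if it lies in a good block and $h_j\le L^2/\tau$. By \eqref{total}, at most $C\tau n$ indices are not good. For each good $j$, choose $\hat g_j\in\mathcal N(\alpha_j,\beta_j)$ within $\tau$ of $g_j$. Let $\hat D$ be the union over good $j$ of the caps with base point $z_j$, slope $s_j$, profile $\hat g_j$, and $J=[\tau,1-\tau]$.

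We check that Lemma~\ref{l:maximal} applies to the sets $D\setminus\hat D$ and $\hat D\setminus D$. Each is the intersection of the epigraph of $u$, or of its complement, with a subset of $\Omega$ determined by the skeleton and the $\hat g_j$. By \eqref{total}, \eqref{count}, \eqref{net}, and the Cauchy--Schwarz inequality, the logarithm of the number of these data is at most
\[
CN^{1/4}+C\tau^{-1/2}(L^2n^2)^{1/2}\le C\tau^{-1/2}N^{1/4}.
\]
To bound $V$, let $I'$ be the union of the intervals $x_j+\Delta J$ over good $j$. Over $I'$, both sets have area at most $C\tau\eps$. The remaining part of $D$ lies over $I\setminus I'$, which has length at most $C\tau$. It is bounded by $O(n)$ curves, whose total length is at most $C\tau+C\eps\sum_jh_j\le C\tau$. The two bounds in Lemma~\ref{l:variance} show that both sets have $V\le C\tau\sqrt N$. Therefore, with high probability,
\begin{equation}\label{remainder}
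\sup_u|X_D-X_{\hat D}|\le C\tau^{1/4}N^{3/8}.
\end{equation}

\smallskip
\noindent\emph{Step 4: The main term.}
Fix a good block and a piece of skeleton on it. For each good index $j$ in the block, let $M_j$ be the maximum of $Y(g)$ over $g\in\mathcal N(\alpha_j,\beta_j)$, with base point $z_j$, slope $s_j$, and $J=[\tau,1-\tau]$. We claim that, uniformly in these data,
\begin{equation}\label{onebox}
1+\E\, e^{M_j}\le e^{\mu_j+C},\qquad\mu_j=c_*\,\omega(z_j,s_j)(h_j+2/\tau)^{1/4}.
\end{equation}
Only finitely many nets occur, and $(z_j,s_j)$ ranges over a compact set. By Lemma~\ref{l:local} and a subsequence argument, it suffices to prove \eqref{onebox} for the Gaussian limit.

On $J$, a function $g\in\mathcal H(\alpha,\beta)$ agrees with
\[
\tilde g(t)=\min\big(g(t),\ (\alpha+1/\tau)t,\ (\beta+1/\tau)(1-t)\big),
\]
which belongs to $\mathcal G(\alpha+1/\tau,\beta+1/\tau)$. The field $\xi-\xi_J$ is centered and independent of $\xi_J$. Jensen's inequality and Lemma~\ref{l:constant} then give
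\[
\E\max_g\gamma\big(\xi_J(ag)-\xi_J(0)\big)\le\gamma\,\E\max_g\xi(a\tilde g)\le c_*\,\omega\,(\alpha+\beta+2/\tau)^{1/4}.
\]
Each variable in the first maximum has variance at most $2\gamma^2k(0)\le C$, so Gaussian concentration proves \eqref{onebox}.

Caps with different indices are at distance at least $2\tau\Delta\ge N^{-1/3}$. Lemma~\ref{l:decouple} and Markov's inequality give, for sums over the good indices of the block,
\[
\P\Big(\sum_jM_j>\sum_j\mu_j+C_1n_0\log(L/\tau)\Big)\le2e^{Cn_0}(L/\tau)^{-C_1n_0}.
\]
By \eqref{count}, there are at most $N^2(3L^2/\tau)^{2n_0}$ choices of a good block together with its piece of skeleton. If $C_1$ is a large constant, then with high probability none of these events occurs.

We sum over the blocks and use $h_j\le(u'(x_{j+1})-u'(x_j))\Delta/\eps+2$. Since $(\Delta/\eps)^{3/4}=N^{3/8}\Delta^{3/4}$ and $n(\Delta/\eps)^{1/2}\le CL^{-1/2}N^{3/8}$, we find that with high probability, for all $u$,
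\begin{equation}\label{mainterm}
N^{-3/8}X_{\hat D}\le c_*R(u)+CL^{-1/2}\big(\tau^{-1/4}+\log(L/\tau)\big),
\end{equation}
where
\[
R(u)=\sum_{j<n}\omega(z_j,s_j)\,\Delta^{3/4}\big(u'(x_{j+1})-u'(x_j)\big)^{1/4}.
\]

\smallskip
\noindent\emph{Step 5: The deterministic sum.}
We may suppose that $u_0$ is differentiable at the endpoints of $I$. Partition $I$ at finitely many such points $t_0<\dots<t_q$. Let $\omega_i$ be the maximum of $\omega(z,s)$ for $z$ on the graph of $u_0$ over $[t_{i-1},t_i]$ and $s\in[u_0'(t_{i-1}),u_0'(t_i)]$. By convexity, $u'(t_i)\to u_0'(t_i)$ uniformly in $u$ as $\eta\to0$. The grid intervals containing some $t_i$ contribute $O(q\Delta^{3/4})$ to $R(u)$. H\"older's inequality on each $[t_{i-1},t_i]$ therefore gives
\[
\limsup_{\eta\to0}\limsup_{N\to\infty}\sup_uR(u)\le\sum_{i=1}^q(t_i-t_{i-1})\,\omega_i\Big(\frac{u_0'(t_i)-u_0'(t_{i-1})}{t_i-t_{i-1}}\Big)^{1/4}.
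\]
The right-hand side is the integral of a step function. As the mesh of the partition tends to zero, these step functions are bounded in $L^4(I)$ and converge almost everywhere to the integrand in \eqref{goal}. Their integrals thus converge to the integral in \eqref{goal}.

We now choose the partition, then $\eta$, then $\tau$, and finally $L$, and let $N\to\infty$. Adding \eqref{polygon}, \eqref{remainder}, and \eqref{mainterm} proves \eqref{goal}.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:normal}]
By Lemma~\ref{l:regular}, the preceding results apply to all the ensembles in question. Given $A_0$ and $\theta$, take $\eta$ from Lemma~\ref{l:upper}. If $d_H(A,A_0)<\eta$, then Lemma~\ref{l:lower} at $A$ and uniform integrability give
\[
c_*\Lambda_b(A)\le\liminf_{N\to\infty}\E\, Z_N(A_0,\eta)\le c_*\Lambda_b(A_0)+\theta.
\]
Thus $\Lambda_b$ is upper semicontinuous. The space $\mathcal C(K)$ is compact by Blaschke's selection theorem, so $\Lambda_b$ attains a maximum $\Lambda_*$ on it.

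Let $\mathcal F\subset\mathcal C(K)$ be closed and non-empty. Covering it by finitely many of the neighborhoods in Lemma~\ref{l:upper}, we obtain, for each $\theta>0$,
\begin{equation}\label{closed}
\P\Big(N^{-3/8}\sup_{A\in\mathcal F}X_A\le c_*\max_{\mathcal F}\Lambda_b+\theta\Big)\to1.
\end{equation}
Write $Z_N=N^{-3/8}\sup_{\mathcal C(K)}X_A$. Then \eqref{closed} and uniform integrability give $\E(Z_N-c_*\Lambda_*)_+\to0$. A slight contraction toward an interior point of $K$ moves a maximizer into the interior of $K$, and changes $\Lambda_b$ by an arbitrarily small amount. Hence Lemma~\ref{l:lower} gives $\liminf\E\, Z_N\ge c_*\Lambda_*$. It follows that $Z_N\to c_*\Lambda_*$ in $L^1$, and then in every $L^p$. The same holds for $-X$, and therefore for $|X|$.

Next, let $\mathcal F$ consist of the sets at distance at least $\eta$ from all maximizers. If it is non-empty, then $\max_{\mathcal F}\Lambda_b<\Lambda_*$. By \eqref{closed} for $X$ and $-X$, sets attaining the limit lie outside $\mathcal F$ with probability tending to one.

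It remains to prove that the maximizer is unique when $b=1$. Let $S_A$ be the image of arc length on $\partial A$ under the outer normal map. This measure on the circle is additive under Minkowski sums, and it determines $A$ up to translation \cite{Schn}. Write $S_A=r_A(\phi)\,d\phi+\sigma_A$, with $\sigma_A$ singular. Arc length and normal angle are generalized inverses of each other, so a change of variables on the set where $0<\kappa<\infty$ gives
\[
\Lambda(A)=\int_0^{2\pi}r_A(\phi)^{3/4}\,d\phi.
\]

We claim that $\sigma_A=0$ for every maximizer $A$. Let $A^\delta$ be the Minkowski average of the rotations of $A$ through angles in $[-\delta,\delta]$ about an interior point of $K$. Then $S_{A^\delta}$ has density $r^\delta+\sigma^\delta\le C/\delta$, where $r^\delta$ and $\sigma^\delta$ are the corresponding averages of $r_A$ and $\sigma_A$. By concavity and Jensen's inequality,
\[
\Lambda(A^\delta)\ge\int(r^\delta)^{3/4}\,d\phi+c\,\delta^{1/4}\int\sigma^\delta\,d\phi\ge\Lambda(A)+c\,\delta^{1/4}\|\sigma_A\|,
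\]
where $\|\sigma_A\|$ is the total mass. A contraction by a factor $1-C\delta$ brings $A^\delta$ back into $K$ and decreases $\Lambda$ by $O(\delta)$. Letting $\delta\to0$ proves the claim.

Now let $A$ and $A'$ be maximizers. Since $(A+A')/2\subset K$, strict concavity gives $r_A=r_{A'}$ almost everywhere. Then $S_A=S_{A'}$, so $A'=A+v$ for some $v\in\C$. If $v\ne0$, the set $A+[0,v]\subset K$ is a maximizer whose measure has atoms. This contradicts the claim, so $A=A'$.
\end{proof}

\section{Proof of Theorem~\ref{t:exponent}}\label{s:exponent}

Applying \eqref{triangle} to thin triangles shows that a segment in $K$ contains $O(\Gamma)$ points. We may therefore ignore shared edges, at a cost of $O(\Gamma)$ per triangle.

\subsection{Upper Bound}
Let $A\in\mathcal C(K)$ have non-empty interior. Parametrize the pairs consisting of a boundary point and an outer normal by the sum of arc length and normal angle. Divide the parameter range into $2^j$ equal parts, and let $A_j$ be the resulting inscribed polygon. Once $j$ exceeds a constant $j_0$, each arc lies in a triangle over its chord with perimeter at most $C2^{-j}$ and area at most $C2^{-3j}$. In particular, $A_{j+1}\setminus A_j$ consists of at most $2^j$ triangles satisfying these bounds.

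Stop at the first $J$ with $2^J\ge N^{1/3}$. Then $A\setminus A_J$ is covered by $2^J$ triangles in $U$ of area $O(1/N)$, each containing $O(\Gamma)$ points. Since $A_{j_0}$ is a union of boundedly many triangles, \eqref{triangle} gives
\[
|X_A|\le C\Gamma N^{1/3}+C\Gamma\sum_{j\ge0}2^j\min\big(N^{1/2}2^{-3j/2},\,N^{1/4}2^{-j/2}\big)\le C\Gamma N^{3/8}.
\]

\subsection{Lower Bound}
After a translation, we may suppose that $K$ contains the disk $\{|z|\le4r\}$. Consider a regular polygon with $n=\lfloor N^{1/4}\rfloor$ sides and circumradius $r$, centered in $\{|z|\le2r\}$. Its side length $l$ is of order $N^{-1/4}$. On each side, erect an outward isosceles triangle $T_i$ of height $\delta N^{-1/2}$, where $\delta$ is a small constant.

The union of the polygon with any collection of these triangles is convex. Comparing the union with the triangles having $X_{T_i}>0$ to the union with the others, we get
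\[
2\sup_{A\in\mathcal C(K)}|X_A|\ge\sum_{i=1}^n|X_{T_i}|-C\Gamma n.
\]
Let $T_\phi$ be a copy of these triangles with the midpoint of its base at the origin, rotated through the angle $\phi$. We average over the center and orientation of the polygon, and use $|X_{T_i}|\le C\Gamma N^{1/8}$. This gives
\[
\sup_{A\in\mathcal C(K)}|X_A|\ge\frac{cn}{\Gamma N^{1/8}}\int_0^{2\pi}\int_{|z|\le r}|X_{z+T_\phi}|^2\,dz\,d\phi-C\Gamma n.
\]
Since $\Gamma\le N^{1/20}$, it suffices to show that the double integral is at least $cN^{1/4}$.

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $\{|z|\le r/2\}$ and supported in $\{|z|\le r\}$. Define the signed measure
\[
\nu=\sum_i\chi(\lambda_i)\delta_{\lambda_i}-\frac N\pi\chi\,dz.
\]
The triangles that meet the support of $\chi$ have diameter $O(N^{-1/4})$ and contain $O(N^{1/4})$ points. Hence $\nu(z+T_\phi)=\chi(z)X_{z+T_\phi}+O(1)$, with an error of bounded support. By Plancherel's theorem, it is enough to prove
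\begin{equation}\label{fourier}
\int_{\R^2}|\hat\nu(\zeta)|^2\int_0^{2\pi}|\hat\one_{T_\phi}(\zeta)|^2\,d\phi\,d\zeta\ge cN^{1/4}.
\end{equation}

Suppose that $|\zeta|\le\sqrt N/(2\delta)$. If the component of $\zeta$ along the base of $T_\phi$ is at most $1/l$ in absolute value, then $|\zeta\cdot z|\le1$ on $T_\phi$, and so $|\hat\one_{T_\phi}(\zeta)|\ge c\,l\delta N^{-1/2}$. The set of such angles has measure at least $c\delta/(l\sqrt N)$. The inner integral in \eqref{fourier} is therefore at least $c\delta^3lN^{-3/2}$.

Finally, rescale a fixed band-limited probability density to obtain a probability density $\psi$ whose Fourier transform is supported in this disk, with $\|\psi\|_2^2\ge cN/\delta^2$. By \eqref{triangle} for one fixed triangle, at least $cN$ points satisfy $\chi(\lambda_i)=1$. Since $\psi\ge0$, we may drop cross terms to obtain
\[
\|\psi*\nu\|_2\ge\Big(\sum_i\chi(\lambda_i)^2\Big)^{1/2}\|\psi\|_2-\frac N\pi\|\chi\|_2\ge\frac{cN}\delta-CN.
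\]
This is at least $N$ if $\delta$ is small. As $|\hat\psi|\le1$, the integral of $|\hat\nu|^2$ over the disk is at least $cN^2$. This proves \eqref{fourier}, and with it Theorem~\ref{t:exponent}.\qed

\section{Technical Estimates}\label{s:technical}

\begin{proof}[Proof of Lemma~\ref{l:regular}]
The random normal matrix model is determinantal. Its kernel $\Pi_N$ is the projection onto the span of $z^je^{-NQ/2}$ for $0\le j<N$, so (R1) holds with no error. Property (R3) is the bulk expansion of this kernel, proved by Ameur, Hedenmalm, and Makarov \cite{AHM1,AHM2}. The same papers show that for $z\in\Omega$ and $w\in\C$,
\[
|\Pi_N(z,w)|^2\le CN^2e^{-c\sqrt N\min(1,|z-w|)}e^{-N(Q(w)-\hat Q(w))},
\]
where $\hat Q\le Q$ and $\hat Q(w)=\log|w|^2+O(1)$ at infinity. The last factor is at most $1$ and has bounded integral, so (R2) follows. The complex Ginibre eigenvalues are the case $Q(z)=|z|^2$.

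For the real Ginibre matrix, we construct a suitable projection. We work with the eigenvalues of $\sqrt NW_N$, and write $y=\Im z$ and $y'=\Im w$ for points of the upper half-plane. Set
\begin{gather*}
G(z,w)=\big(\erfc(\sqrt2y)\erfc(\sqrt2y')\big)^{1/2},\\
F(z,w)=\frac{w-z}{\sqrt{2\pi}}e^{-(z-w)^2/2},\qquad F_N(z,w)=F(z,w)e^{-zw}\sum_{j=0}^{N-2}\frac{(zw)^j}{j!}.
\end{gather*}
The eigenvalues in the upper half-plane form a Pfaffian point process \cite{BS,SW}, with kernel
\[
\begin{pmatrix}D_N(z,w)&S_N(z,w)\\-S_N(w,z)&I_N(z,w)\end{pmatrix},
\]
where $D_N=G\cdot F_N(z,w)$, $S_N=\iu G\cdot F_N(z,\bar w)$, and $I_N=-G\cdot F_N(\bar z,\bar w)$. Define also $S=\iu G\cdot F(z,\bar w)$.

Let $z,w\in\sqrt N\Omega$. Since $G\le e^{-y^2-y'^2}$, replacing $F_N$ by $F$ changes each entry by at most
\[
C\sqrt N\,e^{-|zw|}\sum_{j\ge N-1}\frac{|zw|^j}{j!}\le Ce^{-cN},
\]
where we used $|zw|\le(1-c)N$ and a Poisson tail bound. We also have $G|F(z,w)|\le C\sqrt Ne^{-(y+y')^2/2}$. Thus, as in \cite{GLX},
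\begin{equation}\label{entries}
|D_N|+|I_N|+|S_N-S|\le Ce^{-cN}\qquad\text{on }(\sqrt N\Omega)^2.
\end{equation}
The expansion $\erfc(x)=e^{-x^2}(\sqrt\pi x)^{-1}(1+O(x^{-2}))$ gives, for $y,y'\ge c\sqrt N$,
\begin{equation}\label{Smod}
|S(z,w)|=\frac{|z-\bar w|}{2\pi\sqrt{yy'}}e^{-|z-w|^2/2}\big(1+O(N^{-1})\big).
\end{equation}
When $|z-w|\ge y/2$, we use instead the bound
\begin{equation}\label{Sfar}
|S(z,w)|\le|z-\bar w|e^{-|z-w|^2/2}\le5|z-w|e^{-|z-w|^2/2}.
\end{equation}

Now let $e_t(z)=e^{-\iu tz}\erfc(\sqrt2y)^{1/2}$. A Gaussian integral gives
\[
S(z,w)=\frac1{2\pi}\int_\R te^{-t^2/2}\,e_t(z)\overline{e_t(w)}\,dt.
\]
Integrating by parts, we find
\[
h(t):=\int_0^\infty e^{2ty}\erfc(\sqrt2y)\,dy=\frac{e^{t^2/2}\erfc(-t/\sqrt2)-1}{2t}.
\]
Define
\[
\Pi_\infty(z,w)=\frac1{2\pi}\int_0^\infty e_t(z)\overline{e_t(w)}\,\frac{dt}{h(t)},
\]
and extend it by zero outside the upper half-plane. After a Fourier transform in the real direction, this operator acts at each frequency $t>0$ as the projection onto the function $e^{ty}\erfc(\sqrt2y)^{1/2}$ in $L^2(0,\infty)$. It is therefore an orthogonal projection.

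The difference $\delta(t)=\one_{\{t>0\}}/h(t)-te^{-t^2/2}$ is at most $C(1+t)e^{-t^2}$ in absolute value for $t>0$, and equals $|t|e^{-t^2/2}$ for $t<0$. Also $|e_t(z)|\le e^{ty-y^2}$, and $h(t)\le Ce^{\max(t,0)^2/2}$. Direct integration and Plancherel's theorem give
\begin{align*}
|\Pi_\infty(z,w)-S(z,w)|&\le C(1+y+y')e^{-(y^2+y'^2)/2},\\
\int_{\Im w>0}|\Pi_\infty(z,w)-S(z,w)|^2\,dw&=\frac1{2\pi}\int_\R\delta(t)^2|e_t(z)|^2h(t)\,dt\le Ce^{-y^2}.
\end{align*}
Both bounds are $O(e^{-cN})$ on $\sqrt N\Omega$. Together with \eqref{Smod} and \eqref{Sfar}, they show that the projection $\Pi_N(z,w)=N\Pi_\infty(\sqrt Nz,\sqrt Nw)$ satisfies (R2) and (R3).

It remains to prove (R1). Let $\mathcal K$ be the operator on $L^2(\Omega)\oplus L^2(\Omega)$ whose kernel is obtained from
\[
\begin{pmatrix}S_N(w,z)&-I_N(z,w)\\D_N(z,w)&S_N(z,w)\end{pmatrix}
\]
by the same rescaling. By \eqref{entries} and the pointwise bound above, this kernel is uniformly within $Ce^{-cN}$ of that of $\Pi_N^{\mathsf T}\oplus\Pi_N$. In particular, $\|\mathcal K\|\le2$. Let $\varphi=e^f-1$, with $\|\varphi\|_\infty\le1/4$. The square of a Fredholm Pfaffian is a Fredholm determinant \cite[Section 8]{Rains}, which gives
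\[
\E\prod_i\big(1+t\varphi(\lambda_i)\big)=\exp\Big(\frac12\sum_{m\ge1}\frac{(-1)^{m-1}t^m}m\tr(\varphi\mathcal K)^m\Big)
\]
for small $t$. Here the traces are the cyclic integrals of the kernel. Both sides are analytic for $|t|<2$, so the identity holds at $t=1$. We replace $\mathcal K$ by the compression of $\Pi_N^{\mathsf T}\oplus\Pi_N$ to $\Omega$, using the pointwise bound for $m=1$ and \eqref{traces} for $m\ge2$. This changes the exponent by $O(e^{-cN})$. Since $\tr(\varphi\Pi_N^{\mathsf T})^m=\tr(\varphi\Pi_N)^m$, the result is $\det(1+\varphi\Pi_N)$, which proves (R1).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADM} G. Akemann, M. Duits, and L. D. Molag, \emph{Fluctuations in various regimes of non-Hermiticity and a holographic principle}, arXiv:2412.15854.

\bibitem{AZ} K. Alishahi and M. Zamani, \emph{The spherical ensemble and uniform distribution of points on the sphere}, Electron. J. Probab. \textbf{20} (2015), no. 23.

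\bibitem{AB} G. Ambrus and I. B\'ar\'any, \emph{Longest convex chains}, Random Structures Algorithms \textbf{35} (2009), 137--162.

\bibitem{AHM1} Y. Ameur, H. Hedenmalm, and N. Makarov, \emph{Berezin transform in polynomial Bergman spaces}, Comm. Pure Appl. Math. \textbf{63} (2010), 1533--1584.

\bibitem{AHM2} Y. Ameur, H. Hedenmalm, and N. Makarov, \emph{Fluctuations of eigenvalues of random normal matrices}, Duke Math. J. \textbf{159} (2011), 31--81.

\bibitem{Bar} I. B\'ar\'any, \emph{Sylvester's question: the probability that $n$ points are in convex position}, Ann. Probab. \textbf{27} (1999), 2020--2034.

\bibitem{Beck} J. Beck, \emph{On the discrepancy of convex plane sets}, Monatsh. Math. \textbf{105} (1988), 91--106.

\bibitem{BC} J. Beck and W. W. L. Chen, \emph{Irregularities of Distribution}, Cambridge University Press, 1987.

\bibitem{BS} A. Borodin and C. D. Sinclair, \emph{The Ginibre ensemble of real random matrices and its scaling limits}, Comm. Math. Phys. \textbf{291} (2009), 177--224.

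\bibitem{BD} J. Breuer and M. Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, Adv. Math. \textbf{265} (2014), 441--484.

\bibitem{Bro} E. M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. \textbf{17} (1976), 393--398.

\bibitem{BL} S.-S. Byun and Y.-W. Lee, \emph{Disc counting statistics of the real Ginibre ensemble}, arXiv:2608.23156.

\bibitem{CEK} G. Cipolloni, L. Erd\H{o}s, and O. Kolupaiev, \emph{Perimeter law for eigenvalues of complex i.i.d.\ matrices}, arXiv:2612.33225.

\bibitem{CL} O. Costin and J. L. Lebowitz, \emph{Gaussian fluctuation in random matrices}, Phys. Rev. Lett. \textbf{75} (1995), 69--72.

\bibitem{Dud} R. M. Dudley, \emph{Uniform Central Limit Theorems}, Cambridge University Press, 1999.

\bibitem{EKS} A. Edelman, E. Kostlan, and M. Shub, \emph{How many eigenvalues of a random matrix are real?}, J. Amer. Math. Soc. \textbf{7} (1994), 247--267.

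\bibitem{GLX} A. Goel, P. Lopatto, and X. Xie, \emph{Central limit theorem for the complex eigenvalues of Gaussian random matrices}, arXiv:2306.10243.

\bibitem{GJ} F. G\"otze and J. Jalowy, \emph{Rate of convergence to the circular law via smoothing inequalities for log-potentials}, Random Matrices Theory Appl. \textbf{10} (2021).

\bibitem{Lin} Z. Lin, \emph{Nonlocal energy functionals and determinantal point processes on non-smooth domains}, Math. Z. \textbf{307} (2024).

\bibitem{MMO} J. Marzo, L. D. Molag, and J. Ortega-Cerd\`a, \emph{Universality for fluctuations of counting statistics of random normal matrices}, arXiv:2508.04386.

\bibitem{MM} E. S. Meckes and M. W. Meckes, \emph{A rate of convergence for the circular law for the complex Ginibre ensemble}, arXiv:1406.1396.

\bibitem{Mon} H. L. Montgomery, \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}, American Mathematical Society, 1994.

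\bibitem{Rains} E. M. Rains, \emph{Correlation functions for symmetrized increasing subsequences}, arXiv:math/0006097.

\bibitem{Sch} W. M. Schmidt, \emph{Irregularities of distribution IX}, Acta Arith. \textbf{27} (1975), 385--396.

\bibitem{Schn} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{SW} H.-J. Sommers and W. Wieczorek, \emph{General eigenvalue correlations for the real Ginibre ensemble}, J. Phys. A \textbf{41} (2008), 405003.

\bibitem{Sos} A. Soshnikov, \emph{Gaussian limit for determinantal random point fields}, Ann. Probab. \textbf{30} (2002), 171--187.

\end{thebibliography}

\end{document}
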